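\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\dn}{{\downarrow}}
\newcommand{\card}{\operatorname{card}}
\newcommand{\eps}{\varepsilon}
\newcommand{\pf}[1]{\bigskip\noindent\textbf{\underline{Proof of #1:}}\par\smallskip}

\title{Controlled Invariance with a Margin for Continuous-Time Monotone Systems: A Sharp Horizon under Extremal Inputs and a Complexity Dichotomy}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Trajectory-based methods certify the safety of a monotone system by following a trajectory until it is dominated by its own past. The known general bounds on how long this takes are exponential in the dimension $n$. We study positive, Lipschitz, continuous-time monotone systems with speed at most $M$ and lower closed constraints in the unit cube, and we allow a margin $\eps$ in the dynamics. Suppose that the system has extremal inputs, for instance a least control and a greatest disturbance. We prove that a state which can be kept safe with margin $\eps$ up to time $\frac{n}{2\eps}(6+\ln(1+M/\eps))$ can be kept safe forever without margin. No stability, irreducibility or smoothness is needed. Among bounds independent of the Lipschitz constant, this horizon is optimal as $n$ and $M/\eps$ grow, including the factor $1/2$. It yields an algorithm that either encloses a given state in a robust controlled invariant or shows that the state is unsafe with margin $\eps$, using a number of evaluations of the dynamics that is linear in $n$. For systems that are also monotone in inputs taken from fixed finite ordered sets, we obtain a dichotomy. Safety with an inverse-polynomial margin is decidable in polynomial time if the minimal control and the maximal disturbance are unique, and it is PSPACE-hard otherwise. In discrete time it is PSPACE-hard even without inputs.
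\end{abstract}

%=====================================================================
\section{INTRODUCTION}

The maximal robust controlled invariant of a system is the set of states from which a controller can enforce the constraints forever. Methods that compute it on a grid have a cost that is exponential in the dimension. Monotone systems~\cite{smith,angeli} are natural candidates for avoiding this cost, because one trajectory bounds all the trajectories that start below it.

Saoud and Arcak~\cite{saoud} built a method on this observation. They call a state \emph{feasible} if its reachable set falls, after finitely many safe steps, below the earlier reachable sets. The lower closure of these sets is then a controlled invariant. They also show that, for systems monotone in their inputs, only minimal controls and maximal disturbances affect the maximal invariant. Their algorithm tests states one at a time for feasibility. This leaves open how long a trajectory must be followed before the test can stop, and hence whether monotonicity makes even a single safety query tractable in high dimension.

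In this paper, we answer these questions for positive Lipschitz systems with lower closed constraints in $[0,1]^n$. As is usual in robustly complete synthesis~\cite{liu}, we compare the system with a copy whose vector field is raised by a margin $\eps$ in every coordinate.
\begin{itemize}
\item For continuous-time monotone systems with speed at most $M$ and with extremal inputs (Definition~\ref{def:ext}), safety with margin $\eps$ up to time
\begin{equation}\label{eq:T}
T_\eps=\frac{n}{2\eps}\Big(6+\ln\Big(1+\frac M\eps\Big)\Big)
\end{equation}
implies safety without margin for all time (Theorem~\ref{thm:det}).
\item If $n\ge8$, $M>7\eps$ and the Lipschitz constant is unrestricted, the horizon $\frac{n-7}{2\eps}\ln\frac{M}{7\eps}$ does not suffice (Theorem~\ref{thm:sharp}).
\item Under the assumptions of the first item, every state that is safe with margin $\eps$ lies in a controlled invariant that can be computed with $O(n)$ evaluations of the dynamics, for fixed margin, speed and Lipschitz constant. The same computation serves all lower closed temporal specifications within the constraint set (Theorem~\ref{thm:alg}).
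\item In discrete time, or with two minimal controls, or with two maximal disturbances, the horizon can be exponential and the problem is PSPACE-hard (Theorem~\ref{thm:dich}).
\end{itemize}
The positive results come from a property that maps do not share with flows. A margin in a vector field is enough to run the same trajectory slightly faster or slightly slower. By monotonicity, the perturbed trajectory dominates both versions. A trajectory that keeps moving therefore becomes more and more sensitive to the margin, and the total sensitivity available in the unit cube is $n$.

\textbf{Related work:} Sadraddini and Belta~\cite{sadra1,sadra2} introduced s-sequences for discrete-time systems with a greatest disturbance. They proved that these are almost necessary for safety, by a covering argument that gives lengths of order $\eps^{-n}$. Feasibility was carried over to continuous time in~\cite{wafo}, and trajectory-based barrier certificates are developed in~\cite{galarza}. Symbolic methods for lower closed specifications appear in~\cite{kim,ivanova,complete}. The recent algorithm of~\cite{sonmez} uses $O(N^{n-1}\log N)$ operations per iteration on a grid with $N$ cells per axis. It computes the whole invariant, whereas ours treats one initial state at a time. To our knowledge, no horizon or running time polynomial in $n$ was known for the class considered here. For general robust systems, reachability is PSPACE-complete~\cite{blanc}.

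On the dynamical side, Smale's construction~\cite{smale} embeds arbitrary dynamics in cooperative systems, while Hirsch~\cite{hirsch} proved that, under irreducibility, almost every bounded trajectory approaches the equilibria. Hirsch's theorem gives no bound on the time. Comparing a trajectory with its time shifts is the basic device of that theory. Our Lemma~\ref{lem:sens} is also close in spirit to the time-scaling estimate of B\'enilan and Crandall~\cite{benilan}. The example behind Theorem~\ref{thm:sharp} is suggested by the long-lived rotating pulses of cooperative rings~\cite{forti}. The hardness proof uses dual-rail logic~\cite{gold} and a two-phase clock~\cite{branicky}.

The paper is arranged as follows. Sections~\ref{sec:pre} to~\ref{sec:inv} introduce the systems and their invariants. Section~\ref{sec:traj} determines the horizon. Section~\ref{sec:alg} presents the algorithm and the dichotomy, and Section~\ref{sec:ex} gives an example. The proofs are collected in the appendix.

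\paragraph{Notation}
We write $\|\cdot\|$ for the maximum norm and $\one$ for the vector of ones. The operations $\vee$ and $\wedge$ are the componentwise maximum and minimum, and $x^+=x\vee0$. Scalar functions act on vectors componentwise.

%=====================================================================
\section{Preliminaries}\label{sec:pre}

\subsection{Partial orders}
Vectors are ordered componentwise and signals pointwise in time. The lower closure of $Z\subseteq\R^n_{\ge0}$ is $\dn Z=\{x\mid 0\le x\le z\text{ for some }z\in Z\}$. The set $Z$ is \emph{lower closed} if $\dn Z=Z$, and a \emph{box} is the lower closure of a point. Lower closed sets of nonnegative continuous signals are defined in the same way. For partially ordered sets $U$ and $D$, we denote by $U_{\min}$ the minimal elements of $U$ and by $D_{\max}$ the maximal elements of $D$.

\subsection{Differential inequalities}
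A vector field $h:\R^n\to\R^n$ is \emph{cooperative} if $h_i(x)\le h_i(y)$ whenever $x\le y$ and $x_i=y_i$. We use the classical Kamke--M\"uller comparison principle~\cite{smith,angeli} in the following form.

\begin{lemma}\label{lem:comp}
Let $h(t,x)$ be cooperative and Lipschitz in $x$, uniformly in $t$. Let $y$ and $z$ be absolutely continuous, with $\dot y\le h(t,y)$ and $\dot z\ge h(t,z)$ almost everywhere. If $y(t_0)\le z(t_0)$, then $y(t)\le z(t)$ for $t\ge t_0$.
\end{lemma}

\subsection{Continuous-time control systems}
For $s\ge0$, we consider the system $\Sigma_s$ given by
\begin{equation}\label{eq:sys}
\dot x=f(x,u,d)+s\one,\qquad x\in\R^n,\quad u\in U,\quad d\in D,
\end{equation}
where $U$ and $D$ are compact and $f$ is continuous. Control and disturbance signals are measurable. The nominal system is $\Sigma=\Sigma_0$, and $\Sigma_\eps$ is the system \emph{with margin} $\eps$.

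%=====================================================================
\section{Monotone control systems}\label{sec:mono}

We use the continuous-time versions of two classes from~\cite{saoud}.

\begin{definition}
The system $\Sigma$ is \emph{state monotone} (SM) if $f(\cdot,u,d)$ is cooperative for all $u$ and $d$. It is \emph{control-disturbance-state monotone} (CDSM) if, in addition, $U$ and $D$ are partially ordered and $f$ is nondecreasing in $u$ and in $d$.
\end{definition}

\begin{assumption}\label{ass}
The system $\Sigma$ is SM. There are $L,M>0$ such that $\|f\|\le M$ and each $f(\cdot,u,d)$ is $L$-Lipschitz. Moreover, $f(0,u,d)\ge0$ for all $u$ and $d$. The constraint set $X\subseteq[0,1]^n$ is lower closed.
\end{assumption}

By Lemma~\ref{lem:comp}, trajectories that start in $\R^n_{\ge0}$ stay there. The same lemma shows that, for given inputs, the trajectory of $\Sigma_\eps$ bounds from above those of $\Sigma$ under all additive errors of norm at most $\eps$. A field given only on $[0,1]^n$ can be extended by composing it with the projection onto the cube, which preserves Assumption~\ref{ass}.

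\begin{definition}\label{def:ext}
The system $\Sigma$ has \emph{extremal inputs} if there are Borel maps $\underline u:\R^n\to U$ and $\overline d:\R^n\to D$ such that the field $g(x)=f(x,\underline u(x),\overline d(x))$ satisfies
\begin{equation}\label{eq:saddle}
f(x,\underline u(x),d)\le g(x)\le f(x,u,\overline d(x))\qquad\text{for all }x,u,d.
\end{equation}
\end{definition}

In this case $g_i=\min_u\max_d f_i$. Under Assumption~\ref{ass}, the field $g$ is therefore cooperative and $L$-Lipschitz, with $\|g\|\le M$ and $g(0)\ge0$.

\begin{example}\label{ex:classes}
The following systems have extremal inputs.
\begin{itemize}
\item[(i)] CDSM systems in which $U$ has a least element and $D$ has a greatest element. In the cruise control example of~\cite{saoud}, these are full braking and the slowest lead vehicle.
\item[(ii)] Networks with local inputs, where $U=\prod_iU_i$, $D=\prod_iD_i$ and $f_i=a_i(x,u_i)+b_i(x,d_i)$. Here $\underline u_i(x)$ minimizes $a_i(x,\cdot)$ and $\overline d_i(x)$ maximizes $b_i(x,\cdot)$. The inputs need not be ordered.
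\end{itemize}
\end{example}

%=====================================================================
\section{Controlled invariants}\label{sec:inv}

A \emph{controller} is a nonanticipative map from disturbance signals to control signals.

\begin{definition}
A set $K\subseteq X$ is a \emph{robust controlled invariant} of $\Sigma_s$ if, from each $x_0\in K$, some controller keeps all trajectories of $\Sigma_s$ in $K$. We denote by $K_s^T$ the set of states from which some controller keeps all trajectories of $\Sigma_s$ in $X$ during $[0,T]$. The corresponding set for $[0,\infty)$ is the \emph{maximal} robust controlled invariant $K_s$.
\end{definition}

Our results do not depend on this choice of controllers. We always prove safety with an open-loop control, and we always disprove it with one disturbance signal that defeats every control signal.

Given a field $g$ and an initial state $x_0\ge0$, we write $\xi_s$ for the solution of
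\begin{equation}\label{eq:xi}
\dot\xi_s=g(\xi_s)+s\one,\qquad \xi_s(0)=x_0.
\end{equation}
The next lemma is the continuous-time form of the reduction to extreme inputs in~\cite[Theorem~1]{saoud}.

\begin{lemma}\label{lem:red}
Let $\Sigma$ satisfy Assumption~\ref{ass} and have extremal inputs. Under the control $\underline u(\xi_s(t))$, every trajectory of $\Sigma_s$ from $x_0$ satisfies $0\le x\le\xi_s$. Under the disturbance $\overline d(\xi_s(t))$, every trajectory of $\Sigma_s$ from $x_0$ satisfies $x\ge\xi_s$. Hence $x_0\in K^T_s$ if and only if $\xi_s([0,T])\subseteq X$, and likewise for $K_s$.
\end{lemma}

It remains to decide, in finite time, a property of an infinite trajectory of a nonlinear system in dimension $n$.

%=====================================================================
\section{Trajectory-based characterization of controlled invariants}\label{sec:traj}

We begin with two auxiliary results. The first bounds the sensitivity of $\xi_s$ with respect to $s$ from below, in terms of the speed of $\xi_s$.

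\begin{lemma}\label{lem:sens}
Let $g$ be cooperative and Lipschitz, and fix $s\ge0$ and $\sigma\in\{-1,1\}$. Suppose that $v(t)=\max_i\sigma\dot\xi_{s,i}(t)$ is positive on $[0,T]$. Then, for all $t\in(0,T)$ and all $i$,
\[
\liminf_{\eta\downarrow0}\frac{\xi_{s+\eta,i}(t)-\xi_{s,i}(t)}{\eta}\ \ge\ \sigma\,\dot\xi_{s,i}(t)\int_0^t\frac{dr}{v(r)}.
\]
\end{lemma}

The second shows that this bound is large on average unless the speed decays exponentially.

\begin{lemma}\label{lem:int}
If $v:[0,T]\to[h,H]$ is continuous and $h,T>0$, then
\[
\int_0^T v(t)\int_0^t\frac{dr}{v(r)}\,dt\ >\ \frac{T^2}{3+\ln(H/h)}.
\]
\end{lemma}

Together they give the central result of the paper.

\begin{theorem}\label{thm:trap}
Let $g:\R^n\to\R^n$ be cooperative and Lipschitz, with $\|g\|\le M$ and $g(0)\ge0$. Let $x_0\ge0$ and $\eps>0$, and let $T_\eps$ be given by~\eqref{eq:T}. If $\xi_\eps(t)\le\one$ for all $t\le T_\eps$, then there is a point $p$ such that
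\[
-\eps\one\le g(p)\le0\qquad\text{and}\qquad \xi_0(t)\le p\le\xi_\eps(t)\quad\text{for all }t\ge T_\eps .
\]
\end{theorem}

Thus one approximate equilibrium separates the whole future of the nominal trajectory from that of the perturbed one. Neither trajectory has to converge, and the Lipschitz constant does not enter the bound. Since $g(p)\le0$, the box $\dn p$ is invariant for $g$. In the terminology of~\cite{saoud}, $p$ is feasible in one step.

\begin{theorem}\label{thm:det}
Let $\Sigma$ satisfy Assumption~\ref{ass} and have extremal inputs. Then, for every $\eps>0$,
\[
K_\eps\ \subseteq\ K_\eps^{T_\eps}\ \subseteq\ K_0 .
\]
\end{theorem}

Some margin is necessary, as the system $\dot x=\gamma$ with small $\gamma>0$ shows. The next result shows that the factor $n/\eps$, the logarithm and the constant $1/2$ are necessary too.

\begin{theorem}\label{thm:sharp}
Let $n\ge8$ and $M>7\eps>0$. There are a system without inputs and a box $X$, satisfying Assumption~\ref{ass} with this $M$ and some $L$, such that
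\[
K^T_\eps\not\subseteq K_0\qquad\text{for}\qquad T=\frac{n-7}{2\eps}\ln\frac{M}{7\eps}.
\]
\end{theorem}

The shortest horizon that is valid for all Lipschitz constants is therefore $(1+o(1))\frac{n}{2\eps}\ln\frac M\eps$, as $n\to\infty$ and $M/\eps\to\infty$. In the example, a pulse travels around a ring of coordinates. The margin tends to widen the pulse, and an exponential slowdown narrows it at the same rate.

%=====================================================================
\section{Verification and computation of controlled invariants}\label{sec:alg}

\subsection{Computation of controlled invariants}

Accurate integration over the horizon $T_\eps$ could require a precision of order $e^{-LT_\eps}$. Algorithm~1 avoids this by absorbing all numerical errors in the margin. Its parameters are
\[
\eta=\frac\eps8,\qquad \tau=\frac{\eta}{L(M+\eps)},\qquad
N=\Big\lceil\frac{n}{\eps\tau}\Big(6+\ln\Big(2+\frac{2M}{\eps}\Big)\Big)\Big\rceil .
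\]
It accesses the dynamics through rounded values $G(z)\in\eta\mathbb Z^n$ with $g(z)\le G(z)\le g(z)+2\eta\one$. The first $N$ steps are biased Euler steps. In the later steps no coordinate may decrease, as in the Kleene iteration for a least fixed point.

\begin{center}
\fbox{\begin{minipage}{0.92\textwidth}
\textbf{Algorithm 1: Controlled invariant containing a given state}\\[2pt]
\textbf{Input:} A system with extremal inputs, a state $x_0\in X$ and a margin $\eps>0$.\\
\textbf{Output:} Points $z_0,\dots,z_\ell$, or \textsc{reject}.\\[2pt]
1\quad $z_0:=x_0$\\
2\quad \textbf{for} $k=0,1,2,\dots$\\
3\qquad \textbf{if} $k<N$ \textbf{then} $z_{k+1}:=z_k+\tau\,(G(z_k)+\eta\one)$\\
4\qquad \textbf{else if} $G(z_k)\le0$ \textbf{then return} $z_0,\dots,z_k$\\
5\qquad \textbf{else} $z_{k+1}:=z_k+\tau\,(G(z_k)+\eta\one)^+$\\
6\qquad \textbf{if} the segment from $z_k$ to $z_{k+1}$ is not contained in $X$ \textbf{then return} \textsc{reject}\\
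7\quad \textbf{end for}
\end{minipage}}
\end{center}

Let $z(\cdot)$ be the piecewise linear signal with $z(k\tau)=z_k$, held constant after time $\ell\tau$. Let $\mathbf u$ equal $\underline u(z_k)$ on $[k\tau,(k+1)\tau)$ for $k<\ell$, and $\underline u(z_\ell)$ afterwards.

\begin{theorem}\label{thm:alg}
Let $\Sigma$ satisfy Assumption~\ref{ass} and have extremal inputs. Algorithm~1 stops after at most
\begin{equation}\label{eq:count}
\frac{8nL(M+\eps)}{\eps^2}\Big(10+\ln\Big(2+\frac{2M}\eps\Big)\Big)+2
\end{equation}
evaluations of $G$, and the following properties hold:
\begin{itemize}
\item[(i)] If it rejects, then $x_0\notin K_\eps$.
\item[(ii)] Otherwise, $\dn z([0,\infty))$ is a robust controlled invariant of $\Sigma$, so $x_0\in K_0$. Moreover, $\dn\{z_0,\dots,z_\ell\}$ is a robust controlled invariant of the discrete-time system obtained by sampling $\Sigma$ with period $\tau$ and holding the control.
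\item[(iii)] Let $\varphi$ be a lower closed set of continuous signals $[0,\infty)\to X$. If some controller enforces $\varphi$ on $\Sigma_\eps$ from $x_0$, then the algorithm does not reject and $z\in\varphi$. If $z\in\varphi$, then the open-loop control $\mathbf u$ enforces $\varphi$ on $\Sigma$ from $x_0$.
\end{itemize}
\end{theorem}

\begin{remark}
The conclusion of~\cite{saoud} proposes an extension from safety to temporal logic. Property (iii) provides one for lower closed specifications and extremal inputs. It covers formulas with unbounded ``always'', ``eventually'' and ``until'' operators over lower closed predicates. Up to the margin, synthesis reduces to evaluating the formula on one eventually constant signal, and this signal does not depend on the formula.
\end{remark}

\subsection{Complexity of verification}

Fix finite partially ordered sets $U$ and $D$. An instance of the problem $\textsc{Safe}(U,D)$ consists of:
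\begin{itemize}
\item for each $(u,d)$, a circuit for $f(\cdot,u,d)$ built from rational constants, addition, multiplication by rational constants, $\min$ and $\max$;
\item positive integers $L$, $M$ and $1/\eps$, written in unary;
\item a rational box $X$ and a rational state $x_0\in X$.
\end{itemize}
It is promised that the system is CDSM, that Assumption~\ref{ass} holds, and that either $x_0\in K_\eps$ or $x_0\notin K_0$. The task is to decide which of these two cases holds.

\begin{theorem}\label{thm:dich}
The following properties hold:
\begin{itemize}
\item[(i)] If $\card(U_{\min})=\card(D_{\max})=1$, then $\textsc{Safe}(U,D)$ is solvable in polynomial time.
\item[(ii)] Otherwise, $\textsc{Safe}(U,D)$ is PSPACE-hard, even when $L$, $M$ and $\eps$ are absolute constants. With the same constants, for each $n\ge16$ divisible by $4$, there is an instance with $K_\eps^T\not\subseteq K_0$ for $T=2^{n/4-4}$.
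\item[(iii)] For discrete-time monotone systems $x(j+1)=f(x(j))+s\one$ without inputs, the analogous problem is PSPACE-hard with a constant margin, and the required horizon can be exponential in $n$.
\end{itemize}
\end{theorem}

Unless $\mathrm{P}=\mathrm{PSPACE}$, the reduction of~\cite{saoud} to $U_{\min}$ and $D_{\max}$ therefore leads to a tractable problem exactly when both sets are singletons and time is continuous. In every other case, either the time steps or a pair of incomparable inputs can act as a clock.

%=====================================================================
\section{Example}\label{sec:ex}

Consider on $[0,1]^n$ the network
\[
\dot x_i=-x_i+\psi_{i,u_i}\Big(\sum_j w_{ij}x_j\Big)+d_i,\qquad u_i\in\{1,2\},\quad d_i\in[0,0.1],
\]
where $(w_{ij})$ is row-stochastic and each $\psi_{i,1},\psi_{i,2}:\R\to[0,0.8]$ is nondecreasing and $4$-Lipschitz. The network may be reducible and multistable. The graphs of $\psi_{i,1}$ and $\psi_{i,2}$ may cross, so that none of the $2^n$ control values is best everywhere. The system has extremal inputs by Example~\ref{ex:classes}(ii), and Assumption~\ref{ass} holds with $M=1$, $L=5$ and any lower closed $X\subseteq[0,1]^n$.

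For $n=100$ and $\eps=0.05$, the horizon~\eqref{eq:T} is less than $9.1\cdot10^3$, and the bound~\eqref{eq:count} is less than $2.4\cdot10^7$ evaluations per initial state. These are worst-case bounds, not experimental results. For comparison, a threshold table~\cite{sonmez} for the whole invariant, with $20$ cells per axis, has $20^{99}$ entries.

%=====================================================================
\section{Conclusion}

For positive Lipschitz monotone flows with extremal inputs and bounded lower closed constraints, safety up to a margin is determined by a horizon linear in the dimension. We found this horizon to leading order, derived a polynomial-time algorithm from it, and showed that the problem becomes PSPACE-hard in discrete time or with incomparable extreme inputs. The margin must act on every coordinate, and the algorithm treats one initial state at a time. We do not know whether the count~\eqref{eq:count} has the optimal dependence on $\eps$.

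%=====================================================================
\appendix
\section{Proofs}

\pf{Lemma~\ref{lem:comp}}
Let $e=\max_i(y_i-z_i)^+$, and let $L$ be a Lipschitz constant of $h$. At almost every $t$ with $e(t)>0$, we have $\dot e=\dot y_i-\dot z_i$ for a maximizing index $i$. Since $y\le z+e\one$, with equality in coordinate $i$,
\[
\dot e\le h_i(t,z+e\one)-h_i(t,z)\le Le.
\]
Gronwall's inequality gives $e=0$. \qed

\pf{Lemma~\ref{lem:red}}
By~\eqref{eq:saddle}, for all $u$ and $d$,
\[
f(\xi_s,\underline u(\xi_s),d)+s\one\ \le\ \dot\xi_s\ \le\ f(\xi_s,u,\overline d(\xi_s))+s\one .
\]
Lemma~\ref{lem:comp} gives both comparisons. The last statement follows because $\xi_s\ge0$ and $X$ is lower closed. \qed

\pf{Lemma~\ref{lem:sens}}
The function $v$ is Lipschitz and bounded away from zero on $[0,T]$. Fix $t\in(0,T)$. For small $\eta>0$, the solution of
\[
\dot\theta=1+\frac{\sigma\eta}{v(\theta)},\qquad\theta(0)=0,
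\]
is defined on $[0,t]$ and takes values in $[0,T]$. It satisfies $\theta(r)=r+O(\eta)$ uniformly, and hence
\[
\theta(t)=t+\sigma\eta\int_0^t\frac{dr}{v(r)}+O(\eta^2).
\]
Let $y=\xi_s\circ\theta$. Since $\sigma\dot\xi_s\le v\one$,
\[
\dot y=g(y)+s\one+\eta\,\frac{\sigma\dot\xi_s(\theta)}{v(\theta)}\le g(y)+(s+\eta)\one .
\]
Lemma~\ref{lem:comp} gives $\xi_{s+\eta}(t)\ge\xi_s(\theta(t))$. Subtract $\xi_s(t)$, divide by $\eta$ and let $\eta\downarrow0$. \qed

\pf{Lemma~\ref{lem:int}}
Let $\Lambda=\ln(H/h)$. The integral equals $\int_0^T\int_\rho^T\frac{v(t)}{v(t-\rho)}\,dt\,d\rho$. For $0<\rho<T$,
\[
\int_\rho^T\ln\frac{v(t)}{v(t-\rho)}\,dt=\int_{T-\rho}^T\ln v-\int_0^\rho\ln v\ \ge\ -\rho\Lambda .
\]
By Jensen's inequality, the inner integral is at least $(T-\rho)e^{-\Lambda\rho/(T-\rho)}$. Substituting $\zeta=\rho/(T-\rho)$ and using $1+\zeta<e^\zeta$, we obtain the lower bound
\[
T^2\int_0^\infty\frac{e^{-\Lambda\zeta}}{(1+\zeta)^3}\,d\zeta>\frac{T^2}{3+\Lambda}.
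\]
This is the required inequality. \qed

\pf{Theorem~\ref{thm:trap}}
By Lemma~\ref{lem:comp}, $\xi_s(t)$ is nondecreasing in $s$, and it lies in $[0,1]^n$ for $s\in[0,\eps]$ and $t\le T_\eps$. Put
\[
T=T_\eps-\frac n\eps=\frac n{2\eps}\Big(4+\ln\Big(1+\frac M\eps\Big)\Big).
\]

\emph{Step 1. There are $s\in(0,\eps)$ and $t_1\le T$ such that $q=\xi_s(t_1)$ satisfies $g(q)\le0$ or $g(q)\ge-\eps\one$.}

Suppose not. Define $v_s^\pm(t)=\max_i(\pm\dot\xi_{s,i}(t))$. For all $s\in(0,\eps)$ and $t\le T$, the vector $g(\xi_s(t))$ has a coordinate above $0$ and a coordinate below $-\eps$. Therefore
\begin{equation}\label{eq:v}
s<v_s^+(t)\le M+\eps,\qquad \eps-s<v_s^-(t)\le M+\eps .
\end{equation}
Let $S(t,s)=\sum_i\xi_{s,i}(t)$ and
\[
S'(t,s)=\liminf_{k\to\infty}k\big(S(t,s+1/k)-S(t,s)\big).
\]
The function $S'$ is Borel and nonnegative. For fixed $t\le T$, it agrees almost everywhere with the derivative of the nondecreasing function $S(t,\cdot)$, so $\int_0^\eps S'(t,s)\,ds\le n$.

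The maxima defining $v_s^+(t)$ and $v_s^-(t)$ are positive, so they are attained at different indices. Apply Lemma~\ref{lem:sens} to the first index with $\sigma=1$ and to the second with $\sigma=-1$. The other coordinates contribute nonnegative terms. For $0<t<T$ this gives
\[
S'(t,s)\ge v_s^+(t)\int_0^t\frac{dr}{v_s^+(r)}+v_s^-(t)\int_0^t\frac{dr}{v_s^-(r)} .
\]
Integrate over $t$ and $s$. By Tonelli's theorem, Lemma~\ref{lem:int} and~\eqref{eq:v},
\[
nT>T^2\int_0^\eps\bigg(\frac1{3+\ln\frac{M+\eps}{s}}+\frac1{3+\ln\frac{M+\eps}{\eps-s}}\bigg)ds
\ \ge\ \frac{2\eps T^2}{4+\ln(1+M/\eps)}=nT .
\]
The second inequality is Jensen's, since each denominator has mean $4+\ln(1+M/\eps)$ over $(0,\eps)$. This contradiction proves Step~1.

\emph{Step 2. There are $t_2\le T_\eps$ and $p$ with $-\eps\one\le g(p)\le0$ and $\xi_0(t_2)\le p\le\xi_\eps(t_2)$.}

Suppose first that $g(q)\ge-\eps\one$. Let $y$ solve $\dot y=g(y)+\eps\one$ with $y(t_1)=q$. Comparison with the constant $q$ gives $y(t_1+r)\ge y(t_1)$ for all $r\ge0$. Comparison of $y$ with $y(\cdot+r)$ then shows that $y$ is nondecreasing, so $g(y)\ge-\eps\one$ throughout. Also $\xi_0\le y\le\xi_\eps$, so $y$ stays in $[0,1]^n$ during $[t_1,t_1+n/\eps]$. If $g(y)\not\le0$ on this whole interval, then $\sum_i\dot y_i>\eps$ there, and $\sum_iy_i$ grows by more than $n$. This is impossible. Hence $p=y(t_2)$ has the required properties for some $t_2$ in the interval.

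If instead $g(q)\le0$, let $y$ solve $\dot y=g(y)$ with $y(t_1)=q$. In the same way, $y$ is nonincreasing, $g(y)\le0$ and $\xi_0\le y\le\xi_\eps$. As long as $g(y)\not\ge-\eps\one$, we have $\sum_i\dot y_i<-\eps$, and the same argument applies.

\emph{Step 3.} Since $g(p)\le0\le g(p)+\eps\one$, comparison with the constant $p$ gives $\xi_0(t)\le p\le\xi_\eps(t)$ for all $t\ge t_2$. \qed

\pf{Theorem~\ref{thm:det}}
The first inclusion is immediate. Let $x_0\in K_\eps^{T_\eps}$. By Lemma~\ref{lem:red}, $\xi_\eps([0,T_\eps])\subseteq X$. For $t\le T_\eps$ we have $0\le\xi_0(t)\le\xi_\eps(t)$. For $t\ge T_\eps$, Theorem~\ref{thm:trap} gives $0\le\xi_0(t)\le p\le\xi_\eps(T_\eps)$. Thus $\xi_0$ never leaves $X$, and $x_0\in K_0$ by Lemma~\ref{lem:red}. \qed

\pf{Theorem~\ref{thm:sharp}}
We construct two curves $a$ and $b$, and then a cooperative field for which $a\le\xi_0$ and $\xi_\eps\le b$.

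\emph{Step 1. The curves.} Put
\[
m=n-2,\quad \delta=\frac1{4m},\quad c=1-2\delta,\quad J=[\delta,1-\delta],\quad w=\frac m2-\frac2c,\quad \kappa=\frac{2\eps}{n-7}.
\]
Then $cw=(n-6.5)/2$, so $w>0$ and $c\kappa w>\eps$.

Choose $C^1$ functions $\omega,\chi:\R\to(0,1)$ that equal the identity on $J$, whose derivatives lie in $[0,1]$ and vanish outside $(0,1)$, and such that $\omega<\chi$ outside $J$. For the last property, it suffices to take $\omega'>\chi'$ on $(0,\delta)$ and $\omega'<\chi'$ on $(1-\delta,1)$.

Write $|r|_m$ for the distance from $r$ to $m\mathbb Z$. Define the phase
\[
\phi(t)=\frac{M-\eps}\kappa\,(1-e^{-\kappa t}),\qquad\text{so that}\qquad\dot\phi=M-\eps-\kappa\phi .
\]
For $1\le i\le m$, let
\[
a_i=\omega\big(1-c|\phi-i|_m\big),\qquad b_i=\chi\big(1+cw-c|\phi-i|_m\big).
\]
The last two coordinates record the phase:
\[
a_{m+1}=\tfrac12+\gamma\phi,\qquad a_{m+2}=\tfrac12-\gamma\phi,\qquad b_{m+j}=a_{m+j}+\tfrac12\gamma m\quad(j=1,2).
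\]
Here $\gamma\in(0,1]$ is so small that these four functions take values in $(0,1)$. At the corners of $|\cdot|_m$, the arguments of $\omega$ and $\chi$ lie outside $(0,1)$. Hence $a$ and $b$ are $C^1$ curves in $(0,1)^n$, with $a\le b$ and $\|\dot a\|,\|\dot b\|\le M-\eps$.

\emph{Step 2. If $a(t)\le b(t')$ and $a_i(t)=b_i(t')$, then $\dot b_i(t')-\dot a_i(t)>\eps$.}

Write $\phi=\phi(t)$, $\tilde\phi=\phi(t')$ and $\Delta=|\phi-\tilde\phi|$. The last two coordinates give $\Delta\le m/2$.

Suppose that $\Delta>w$. The interval $[\delta/c,(1-\delta)/c]$ has length one. So there is an integer $j$, on the side of $\phi$ opposite to $\tilde\phi$, such that $r=|j-\phi|$ lies in this interval. Reading $j$ modulo $m$, we have $a_j(t)=1-cr\in J$. Since $r<1/c$, we also have $m-\Delta-r\ge m/2-r>w+r$, and so
\[
|\tilde\phi-j|_m=\min(\Delta+r,\ m-\Delta-r)>w+r .
\]
The argument of $\chi$ in $b_j(t')$ is therefore smaller than $1-cr$. As $\chi'(1-cr)=1$, it follows that $b_j(t')<1-cr=a_j(t)$, a contradiction.

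Thus $\Delta\le w<m/2$. In particular, equality cannot hold in the last two coordinates, so $i\le m$. Let $y=1-c|\phi-i|_m$ and $\tilde y=1+cw-c|\tilde\phi-i|_m$. Then $y\le\tilde y$, and
\[
a_i(t)=\omega(y)\le\omega(\tilde y)\le\chi(\tilde y)=b_i(t').
\]
Equality forces $\tilde y\in J$, and then $y=\tilde y$. This means $|\tilde\phi-i|_m-|\phi-i|_m=w$. Consequently $\Delta=w$, and the function $|\cdot-i|_m$ has the constant slope $\sigma=\operatorname{sign}(\tilde\phi-\phi)$ between $\phi$ and $\tilde\phi$. Neither endpoint is a corner, because $y=\tilde y\in J$. Therefore
\[
\dot b_i(t')-\dot a_i(t)=-c\sigma\big(\dot\phi(t')-\dot\phi(t)\big)=c\kappa\sigma(\tilde\phi-\phi)=c\kappa w>\eps .
\]

\emph{Step 3. The field.} Since $e^{-\kappa T}=7\eps/M$, $M>7\eps$ and $n\ge8$,
\[
\phi(\infty)-\phi(T)=\tfrac72(n-7)(1-\eps/M)>3(n-7)\ge m/2 .
\]
Hence there is $T'>T$ with $a_{m+1}(T')>b_{m+1}(T)$.

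Let $\rho_i(y,x)=|y_i-x_i|+\max_j(y_j-x_j)^+$. This function is nonincreasing in $x_j$ for $j\ne i$, and it vanishes exactly when $y\le x$ and $y_i=x_i$. For $\lambda>0$, define
\[
g_i(x)=\max\Big\{-M,\ \ -\lambda\rho_i(0,x),\ \ \max_{0\le t\le T'}\big[\dot a_i(t)-\lambda\rho_i(a(t),x)\big]\Big\}.
\]
This field is cooperative and Lipschitz. It satisfies $\|g\|\le M$, $g(0)\ge0$, and $\dot a\le g(a)$ on $[0,T']$.

We claim that, for large $\lambda$, each of the three terms at $x=b(t')$ is at most $\dot b_i(t')-\eps$, for all $t'\le T$. For the first term, this follows from $\|\dot b\|\le M-\eps$. For the second, it holds because $b_i$ has a positive minimum on $[0,T]$. For the third, only pairs $(t,t')$ with $\dot a_i(t)\ge\dot b_i(t')-\eps$ matter. They form a compact set, on which $\rho_i(a(t),b(t'))$ is positive by Step~2 and hence bounded away from zero. This proves the claim, so $\dot b\ge g(b)+\eps\one$ on $[0,T]$.

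Take $x_0=a(0)$ and $X=\{x\in[0,1]^n\mid x_{m+1}\le b_{m+1}(T)\}$. By Lemma~\ref{lem:comp}, $0\le\xi_\eps\le b$ on $[0,T]$, so $x_0\in K_\eps^T$. By the same lemma, $\xi_0(T')\ge a(T')$, so $x_0\notin K_0$. \qed

\pf{Theorem~\ref{thm:alg}}
\emph{Termination.} When line 5 is executed, some coordinate of $G(z_k)$ is at least $\eta$. The sum of the coordinates of $z_k$ then grows by at least $2\tau\eta$. So at most $n/(2\tau\eta)=4n/(\eps\tau)$ such steps pass the test in line 6. The number of evaluations is at most $N+4n/(\eps\tau)+1$, which is bounded by~\eqref{eq:count}.

\emph{Two differential inequalities.} If the algorithm rejects, we define $z$ and $\mathbf u$ only up to the end of the rejected segment. We have $\|\dot z\|\le M+3\eta\le M+\eps$. During step $k$, it follows that $\|z(t)-z_k\|\le\eta/L$. Hence, for all $d\in D$,
\begin{equation}\label{eq:super}
f(z(t),\mathbf u(t),d)\le g(z_k)+\eta\one\le\dot z(t).
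\end{equation}
After a return in line 4, we likewise have $f(z_\ell,\underline u(z_\ell),d)\le G(z_\ell)\le0=\dot z$. In the other direction, $G(z_k)+\eta\one\le g(z(t))+4\eta\one$ during step $k$, so
\begin{equation}\label{eq:sub}
\dot z\le g(z)+\tfrac\eps2\one\quad(t<N\tau),\qquad \dot z\le\big(g(z)+\tfrac\eps2\one\big)^+\quad(t>N\tau).
\end{equation}
By~\eqref{eq:super} and Lemma~\ref{lem:comp}, $z$ dominates every trajectory of $\Sigma$ from $x_0$ under $\mathbf u$. In particular, $z\ge0$.

\emph{Proof of (ii).} The signal $z$ lies in $X$ by line 6. Let $0\le x(0)\le z(t_0)$ and apply the control $\mathbf u(t_0+\cdot)$. By~\eqref{eq:super} and Lemma~\ref{lem:comp}, $0\le x(t)\le z(t_0+t)$ for all $t$ and all disturbances. This proves the first statement. Taking $t_0=k\tau$ and $t=\tau$ proves the second.

\emph{Proof of (i).} Let $x_0\in K_\eps$, so that $\xi_\eps$ stays in $X$. By~\eqref{eq:sub}, $z\le\xi_{\eps/2}\le\xi_\eps$ up to time $N\tau$. Apply Theorem~\ref{thm:trap} to the field $g+\frac\eps2\one$, with speed bound $M+\eps/2$ and margin $\eps/2$. The resulting horizon is $\frac n\eps(6+\ln(2+2M/\eps))\le N\tau$. We obtain a point $p$ with
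\[
g(p)+\tfrac\eps2\one\le0,\qquad \xi_{\eps/2}(t)\le p\le\xi_\eps(t)\quad(t\ge N\tau).
\]
The field $(g+\frac\eps2\one)^+$ is cooperative and Lipschitz, and it vanishes at $p$. Since $z(N\tau)\le p$, the second inequality in~\eqref{eq:sub} gives $z(t)\le p$ for $t\ge N\tau$. Thus $0\le z\le\xi_\eps$ wherever $z$ is defined, and the algorithm cannot reject.

\emph{Proof of (iii).} If a controller enforces $\varphi$ on $\Sigma_\eps$, then $\xi_\eps\in\varphi$ by Lemma~\ref{lem:red}, and $x_0\in K_\eps$. The proof of (i) gives $0\le z\le\xi_\eps$, so $z\in\varphi$. If $z\in\varphi$, then all trajectories of $\Sigma$ from $x_0$ under $\mathbf u$ belong to $\varphi$, because $z$ dominates them. \qed

\pf{Theorem~\ref{thm:dich}}
\emph{Proof of (i).} In a finite ordered set, a unique minimal element is least and a unique maximal element is greatest. So the system has extremal inputs, and Algorithm~1 solves the problem. Its proof remains valid if $N$ is increased, so the logarithm may be rounded up. The number of steps is polynomial. The iterates lie in $x_0+\tau\eta\mathbb Z^n$ and have polynomial bit length. The circuits can be evaluated exactly in polynomial time, and a segment lies in a box if its endpoints do.

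\medskip
For the lower bounds, consider a Boolean circuit $F:\{0,1\}^k\to\{0,1\}^k$ and its orbit $\beta_{j+1}=F(\beta_j)$ from a given $\beta_0$. Call the orbit \emph{good} if the first bit of every $\beta_j$ is $0$. Deciding this is PSPACE-complete, since $F$ can be the step map of a machine with polynomial space. We may assume that the first bits of $\beta_0$ and $\beta_1$ are $0$.

Put $P_j=(\beta_j,\one-\beta_j)\in\{0,1\}^{2k}$. Computing each wire together with its negation gives a circuit $\hat F$ of AND and OR gates with $\hat F(P_j)=P_{j+1}$. We read these gates as $\min$ and $\max$. Then $\hat F$ is a nondecreasing, $1$-Lipschitz self-map of $[0,1]^{2k}$.

Let $R$, $H$ and $A$ be the ramps that rise linearly from $0$ to $1$ on $[1/3,2/3]$, $[0.3,0.4]$ and $[0.8,0.9]$, respectively, and are constant on either side.

\medskip
\emph{Proof of (iii).} Let $x(j+1)=\hat F(R(x(j)))+s\one$ and $x(0)=P_0$. For $0\le s\le1/3$, induction gives $R(x(j))=P_j$. So the constraint $x_1\le1/2$ holds forever exactly when the orbit is good. Scaling by $1/2$ places the system in the unit cube. If $F$ is a binary counter started at $0$, with the most significant bit first, the first violation occurs at time $2^{k-1}$.

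\medskip
\emph{Proof of (ii).} We build a system with a mode signal $\mu(t)\in\{0,1,2\}$. For $r\in\{1,2\}$, write $\bar r=3-r$, and let $[\mu=r]$ be the indicator of $\mu=r$. The state consists of clocks $c_r\in\R$, timers $y_r\in\R$ and registers $p^r\in\R^{2k}$, so that $n=4k+4$. For a constant $s$ with $|s|\le\eps_0=10^{-4}$, let
\[
\dot c_r=[\mu=r]-c_r+s,\qquad \dot y_r=A(c_r)-y_r+s,\qquad \dot p^r=20(V^r-p^r)+s\one,
\]
where
\[
Q^r=\hat F(R(p^{\bar r})),\qquad
V^r=\Big(R(p^r)\wedge\big(H(c_{\bar r})\one\vee Q^r\big)\Big)\vee\big(A(c_r)\one\wedge Q^r\big).
\]
The initial state is $c=(1,0)$, $y=(1,1)$, $p^1=P_1$, $p^2=P_0$. The field is cooperative, with an absolute Lipschitz constant. All coordinates stay in $[-\eps_0,1+\eps_0]$. Moreover, $c_1+c_2\le1+2\eps_0$ and $|\dot c_r|\le1+2\eps_0$. If $\mu$ is never $0$, then also $c_1+c_2\ge1-2\eps_0$.

We use two barrier properties. A register coordinate that is at most $1/3$ remains so as long as $V_i^r\le R(p_i^r)$, because its derivative at $1/3$ is then negative. A register coordinate that is at least $2/3$ remains so as long as $V_i^r\ge R(p_i^r)$. Let $r_j=1$ for even $j$ and $r_j=2$ for odd $j$.

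\smallskip
\emph{Claim A. Let $\mu$ be arbitrary. Let $t_0=0$, and let $t_{j+1}\le\infty$ be the first time after $t_j$ at which $c_{r_{j+1}}\ge0.8$. If $t_j<\infty$, then $t_{j+1}-t_j\ge1/2$, and between $t_j$ and $t_{j+1}$ we have $R(p^{r_j})\le P_{j+1}$ and $R(p^{\bar r_j})\le P_j$.}

Write $r=r_j$. At time $t_j$ we have $c_r\ge0.8$, hence $c_{\bar r}\le0.21$, and this gives the spacing. Suppose that the two inequalities hold at $t_j$, as they do for $j=0$.

Until $t_{j+1}$ we have $A(c_{\bar r})=0$, so $V^{\bar r}\le R(p^{\bar r})$, and $R(p^{\bar r})\le P_j$ persists. Thus $Q^r\le P_{j+1}$. Since $V^r\le R(p^r)\vee Q^r$, the inequality $R(p^r)\le P_{j+1}$ persists too. Thus $Q^{\bar r}\le P_{j+2}$.

Suppose that $t_{j+1}<\infty$. During the preceding $0.07$ time units we have $c_{\bar r}\ge0.72$, so $H(c_r)=0$ and $V^{\bar r}\le P_{j+2}$. At time $t_{j+1}$, each coordinate of $p^{\bar r}$ at which $P_{j+2}$ vanishes is therefore at most $(1+\eps_0)e^{-1.4}+\eps_0<1/3$. This completes the induction.

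\smallskip
\emph{Claim B. Let $\mu=r_{j+1}$ on $[4j,4j+4)$ for every $j$. At time $4j$ we have $c_{r_j}\ge0.9$, $R(p^{r_j})\ge P_{j+1}$ and $R(p^{\bar r_j})\ge P_j$. Throughout $[4j,4j+4]$ we have $R(p^{r_j})\ge P_{j+1}$ and $R(p^{\bar r_j})\ge P_j\wedge P_{j+2}$. Moreover, $y_1,y_2\ge\eps_0$ at all times.}

Write $r=r_j$, and suppose that the statement at time $4j$ holds, as it does for $j=0$. The clock $c_{\bar r}$ increases on $[4j,4j+4]$.

While $c_{\bar r}\le1/2$, we have $H(c_r)=1$. So $V^{\bar r}\ge R(p^{\bar r})$, and $R(p^{\bar r})\ge P_j$ persists. Then $V^r\ge R(p^r)\wedge P_{j+1}$, and $R(p^r)\ge P_{j+1}$ persists. Once $c_{\bar r}\ge1/2$, we have $H(c_{\bar r})=1$ and $V^r\ge R(p^r)$, so the last inequality continues to hold.

Hence $Q^{\bar r}\ge P_{j+2}$ on the whole interval. This gives $V^{\bar r}\ge R(p^{\bar r})\wedge P_{j+2}$, so $R(p^{\bar r})\ge P_j\wedge P_{j+2}$ throughout. During the last time unit we have $c_{\bar r}\ge0.9$, since $e^{-3}<0.05$. There $A(c_{\bar r})=1$ and $V^{\bar r}\ge P_{j+2}$. At time $4j+4$ we therefore have $R(p^{\bar r})\ge P_{j+2}$ and $y_{\bar r}\ge1-e^{-1}-\eps_0>0.63$.

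This completes the induction. Each timer exceeds $0.63$ at time $0$ and at least every $8$ time units thereafter, so it stays above $0.63e^{-8}-\eps_0>\eps_0$.

\smallskip
We now distinguish two cases, with $\eps=\eps_0/2$. In both, we change variables and then compose the nominal field with the projection onto $[0,1]^n$. This makes it bounded by an absolute constant and does not affect the trajectories used.

\emph{Two maximal disturbances $d^1,d^2$.} Set $\mu=r$ when $d=d^r$, and $\mu=0$ otherwise. The indicator of a maximal element is nondecreasing, so the system is CDSM. Use the variables $x/2$, in which $\Sigma_\eps$ corresponds to $s=\eps_0$. Let $X$ be the box given, in the original variables, by $p^1_1,p^2_1\le1/2$. If the orbit is good, Claim~A gives $x_0\in K_\eps$. If it is not, Claim~B with $s=0$ gives $x_0\notin K_0$.

\emph{Two minimal controls $u^1,u^2$.} Set $\mu=r$ when $u=u^r$, and $\mu=0$ otherwise. Use the variables $(\one-x)/2$. The reflection preserves cooperativity and makes the field nondecreasing in $u$. The new field is nonnegative at the origin, because the original one is nonpositive at $\one$. The system $\Sigma_\eps$ corresponds to $s=-\eps_0$. Let $X$ be the box given, in the original variables, by
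\[
p^1_{k+1},\,p^2_{k+1}\ge1/2,\qquad y_1,y_2\ge\eps_0 .
\]
If the orbit is good, coordinate $k+1$ of every $P_j$ equals $1$, and Claim~B gives $x_0\in K_\eps$. Suppose instead that this coordinate vanishes in some $P_j$. Take $s=0$ and any control. If some $t_i$ in Claim~A is infinite, then one of the $A(c_r)$ is eventually zero, and $y_r\to0$. If all $t_i$ are finite, Claim~A shows that a register constraint is violated at time $t_j$. Hence $x_0\notin K_0$.

Both reductions take polynomial time. Finally, let $F$ be the binary counter, with $k\ge3$. Its orbit is not good, but the first bit is $0$ for $j<2^{k-1}$. Claim~A in the first case, and Claim~B in the second, give $x_0\in K^T_\eps$ for $T=2^{k-3}=2^{n/4-4}$. \qed

%=====================================================================
\end{document}
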